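\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\h}{\mathsf{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\title{Backward errors for eigenvalues of port-Hamiltonian descriptor systems: a growth factor independent of the stability radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

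\begin{document}
\maketitle

\begin{abstract}
A backward stable, symmetry preserving eigenvalue method, applied to the even pencil of a port-Hamiltonian descriptor system, returns the eigenstructure of a pencil at a small distance $\epsilon$. Mehrmann and Van Dooren mapped this error back to the system matrices with a growth factor at least of the order of the inverse stability radius. We show that this growth can be avoided. Suppose that the descriptor matrix $E$ and the dissipation matrix $\W$ are positive definite, and let $\kappa$ be $\|E^{-1}\|_2$ times the norm of the pencil. If the perturbation is even, preserves the kernel of the leading coefficient, and satisfies $\kappa\epsilon\le\lambda_{\min}(\W)/100$, then a port-Hamiltonian system within distance $10\kappa\epsilon$ has exactly the computed eigenvalues and Jordan structure. The factor $\kappa$ is optimal up to an absolute constant. Under correspondingly modified smallness conditions we also treat singular $E$, with a larger growth factor, and singular $\W$, where the nearby system is strictly passive but need not be in port-Hamiltonian form.
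\end{abstract}

\section{Introduction}\label{sec:intro}
This paper is about the backward error in the spectral passivity test for a linear time-invariant \emph{descriptor system}
\begin{equation}\label{sys}
\begin{array}{rcl}
E\dot x(t)&=&Ax(t)+Bu(t),\\
y(t)&=&Cx(t)+Du(t),
\end{array}
\end{equation}
with $E,A\in\CC^{n\times n}$, $B,C^\h\in\CC^{n\times m}$, $D\in\CC^{m\times m}$, $m\ge1$ and $E\neq0$. We abbreviate the model by $\M=\{E,A,B,C,D\}$. The test computes the eigenvalues of a pencil built from these five matrices, and one would like to know that its output is exact for a nearby model of the same physical type.

We write $M^\h$ for the conjugate transpose of a matrix, $M^+$ for its Moore--Penrose inverse, and $\imath$ for the imaginary unit. Inequalities between Hermitian matrices refer to the semidefinite order. The spectral and Frobenius norms are $\|M\|_2$ and $\|M\|_F$, and $\|(M_1,M_2)\|_F^2:=\|M_1\|_F^2+\|M_2\|_F^2$. By the \emph{eigenstructure} of a pencil we mean its Kronecker canonical form.

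\subsection{Passivity and port-Hamiltonian systems}
\begin{definition}
The model $\M$ is \emph{port-Hamiltonian (pH)} if $E=E^\h\ge0$ and its \emph{dissipation matrix} satisfies
\[
\W:=\frac12\begin{bmatrix}-A-A^\h&C^\h-B\\ C-B^\h&D+D^\h\end{bmatrix}\ge0 .
\]
\end{definition}
This is the definition used in \cite{MehV21}, expressed in the matrices of \eqref{sys}. With $w=(x,u)$, the solutions of a pH system obey the power balance $\frac{d}{dt}\frac12x^\h Ex=\Re(u^\h y)-w^\h\W w$. If $E>0$ and $\W>0$, then the system is \emph{strictly passive}, that is, asymptotically stable and strictly positive real. Strict passivity, unlike the pH form, survives multiplication of the state equation by any nonsingular matrix.

\subsection{Eigenstructure computation}
The pencil used in the passivity test is the \emph{even pencil}
\begin{equation}\label{pencil}
s\E-\A:=s\begin{bmatrix}0&E&0\\-E^\h&0&0\\0&0&0\end{bmatrix}
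-\begin{bmatrix}0&A&B\\A^\h&0&C^\h\\B^\h&C&D+D^\h\end{bmatrix},
\end{equation}
which is nonsingular on the imaginary axis for every strictly passive system. We assume that the computed eigenstructure is that of $s\tilde\E-\tilde\A$, where $\tilde\E=\E+\Delta_\E$, $\tilde\A=\A+\Delta_\A$ and
\begin{equation}\label{adm}
\Delta_\E=-\Delta_\E^\h,\qquad \Delta_\A=\Delta_\A^\h,\qquad \ker\E\subseteq\ker\Delta_\E .
\end{equation}
We call such a perturbation \emph{admissible}. For $E>0$ these are exactly the perturbations considered in \cite{MehV21}. They keep the symmetry of \eqref{pencil}, but they fill its zero diagonal blocks and destroy the symmetry of $E$. Our bounds involve the quantities
\[
\epsilon:=\|(\Delta_\E,\Delta_\A)\|_F,\quad
\alpha:=\max\{\|\E\|_2,\|\A\|_2\},\quad
\kappa:=\alpha\|E^+\|_2\ge1,\quad
\mu:=\lambda_{\min}(\W).
\]
If $E>0$ and the unit of time is chosen such that $\|\E\|_2=\|\A\|_2$, then $\kappa$ is the condition number of $E$.

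\subsection{Backward error analysis}
The \emph{structured backward error} is the infimum of $\|(\hat\E-\E,\hat\A-\A)\|_F$ over all pH systems whose pencil $s\hat\E-\hat\A$ has the computed eigenstructure. We want to bound the \emph{growth factor}, the ratio of this error to $\epsilon$.

The closest earlier work is that of Mehrmann and Van Dooren \cite{MehV21}, who assume $E>0$ and $\W>0$. Let $\theta\le\epsilon$ be the norm of the perturbation of the first two diagonal blocks. Their main result \cite[Theorem~2.1]{MehV21} removes these blocks by a congruence $I+Y$ with $\|Y\|_F\le2\theta/\delta$, provided that $\delta>0$ and $4\sqrt2\,\theta^2<\delta^2$. Here $\delta$ is a lower bound for the smallest singular values of two generalized Lyapunov operators associated with $sE-A$. A polar factor then makes $E$ Hermitian again. The resulting bound on the growth factor is of order $\alpha/\delta$, and the condition $\W\ge0$ is not enforced.

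Restoring a block structure by a transformation near the identity is also the method used for linearizations of polynomial and rational matrices in \cite{DopLPV18,DopPV19,DopQV23}. Structured backward errors of a single eigenvalue or eigenpair of related pencils are studied in \cite{MehMS17,PraS24}. There the nearby pencil may change with the eigenvalue, whereas here one system has to account for the whole spectrum.

\subsection{Stability and passivity radii}
For $E>0$, the \emph{stability radius} is $\rho(E,A)=\inf_{\omega\in\mathbb R}\sigma_{\min}(A-\imath\omega E)/\sqrt{1+\omega^2}$. The estimates in \cite[Sections~2.1 and~2.2]{MehV21} give
\begin{equation}\label{compare}
\kappa\le\frac{\alpha}{\rho(E,A)}\le\frac{\sqrt2\,\alpha}{\delta}.
\end{equation}
Thus the known bound deteriorates for lightly damped systems, even if $E=I$.

Our main result, Theorem~\ref{thm:main}, replaces $\alpha/\delta$ by $\kappa$. For $E>0$, $\W>0$ and $\kappa\epsilon\le\mu/100$, the structured backward error is at most $10\kappa\epsilon$. By \eqref{compare} this growth factor is never larger than the earlier one, up to an absolute constant, and it can be arbitrarily smaller. It does not depend on $n$, $m$ or the damping, and no controllability or observability is required.

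Our smallness condition involves $\mu$ in place of $\delta$, and we do not claim that it follows from the condition in \cite{MehV21}. Some passivity margin has to enter if the nearby system is to be passive. Such margins are studied in \cite{BeaMV19,MehV20} and, for descriptor systems, in \cite{BenPV26}. For $E>0$, Theorem~\ref{thm:passive} uses the margin
\begin{equation}\label{r}
r:=\inf_{\omega\in\mathbb R}\sigma_{\min}(\A-\imath\omega\E)
\end{equation}
of the pencil itself, which can be positive when $\W$ is singular.

In Section~\ref{sec:construction} we construct the nearby system and prove the bounds. Section~\ref{sec:examples} shows by examples which parts of the results cannot be improved, and Section~\ref{sec:conclusion} lists some remaining questions.

\section{Constructing a nearby system with the computed eigenstructure}\label{sec:construction}
A better estimate of the restoring congruence cannot remove the stability radius, since every such congruence may be at a distance of order $\epsilon/\rho(E,A)$ or more from the identity (Example~\ref{ex:limits}). We therefore solve directly for the new system. We require its pencil to agree with the perturbed pencil when both are tested against a suitable pair of deflating subspaces.

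Let $\M$ be pH. Our statements are invariant under a common positive scaling of the data and under unitary changes of the state variables. In the lemmas and proofs we therefore assume that
\[
\alpha=1,\qquad E=\Omega^\h\Omega,\qquad \Omega=[\,\Sigma\ \ 0\,],\qquad \Sigma=\diag(\sigma_1,\dots,\sigma_k)>0,
\]
where $k=\rank E$. Then $2\mu\le\|D+D^\h\|_2\le1$. We set
\[
\N:=\begin{bmatrix}\Omega&0&0\\0&\Omega&0\end{bmatrix},\qquad
\J:=\begin{bmatrix}0&I_k\\-I_k&0\end{bmatrix},\qquad
\xi:=1-\tfrac45\mu,\qquad \eta:=1-\xi^2 .
\]
Thus $\E=\N^\h\J\N$, $\|\N\|_2\le1$, $\|\N^+\|_2^2=\kappa$, $\xi\ge0.6$ and $\eta\ge1.28\mu$. For $z=(p,x,u)\in\CC^n\times\CC^n\times\CC^m$, expanding both sides gives
\begin{equation}\label{energy}
z^\h\A z=2\begin{bmatrix}x\\u\end{bmatrix}^\h\W\begin{bmatrix}x\\u\end{bmatrix}+2\Re\,(p+x)^\h(Ax+Bu).
\end{equation}

Until Section~\ref{sec:passive} we assume that $\mu>0$. The first lemma is a version, for perturbed pencils, of the classical fact that a storage function lies between the extremal solutions of the Riccati equation \cite{Wil71}; see \cite{MehX23} for related perturbation results.

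\begin{lemma}\label{lem:subspaces}
Let $\B=\B^\h$ satisfy $\|\B-\A\|_2\le\mu/10$.
\begin{enumerate}
\item[\rm(i)] The pencil $s\E-\B$ is regular and has $2k$ finite eigenvalues, $k$ in each open half plane. The corresponding deflating subspaces have unique bases $U,V$ with
\[
\B U=\E U\Lambda_-,\quad \B V=\E V\Lambda_+,\quad
\N U=\begin{bmatrix}-P\\I\end{bmatrix},\quad \N V=\begin{bmatrix}I\\-Q\end{bmatrix},
\]
where the spectra of $\Lambda_-$ and $-\Lambda_+$ lie in the open left half plane.
\item[\rm(ii)] The matrices $P,Q$ are Hermitian, depend continuously on $\B$, and have their eigenvalues in $[-\frac1{10},\xi]$. If the first two diagonal blocks of $\B$ vanish, then $P\ge0$.
\item[\rm(iii)] The matrix $\Lambda_-$ is similar to $-\Lambda_+^\h$. Two such pencils with similar matrices $\Lambda_-$ are congruent.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu=1/10$. Split $z=(p,x,u)$ as $z_++z_-$, where
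\[
z_+=(-\xi v,v,u),\quad z_-=(\nu w,w,0),\qquad v=\frac{\nu x-p}{\xi+\nu},\quad w=\frac{\xi x+p}{\xi+\nu}.
\]
From \eqref{energy}, $\|[\,A\ \ B\,]\|_2\le1$ and $A+A^\h\le-2\mu I$ we obtain
\begin{align*}
z_+^\h\B z_+&\ge\big(2\mu-2(1-\xi)-\tfrac{\mu}{5}\big)(\|v\|_2^2+\|u\|_2^2)=\tfrac{\mu}{5}(\|v\|_2^2+\|u\|_2^2),\\
z_-^\h\B z_-&\le\big(-2\nu\mu+(1+\nu^2)\tfrac{\mu}{10}\big)\|w\|_2^2=-0.099\,\mu\|w\|_2^2 .
\end{align*}
Define $\Theta z:=z_+-z_-$. Since $z_\pm^\h\E z_\pm=0$, we have for $z\ne0$
\begin{equation}\label{theta}
\Re\,(\Theta z)^\h\B z=z_+^\h\B z_+-z_-^\h\B z_->0,\qquad
(\Theta z)^\h\E z=-2(\xi+\nu)\Re\,v^\h Ew .
\end{equation}
In particular $\Theta^\h\E$ is Hermitian, and $\B-\imath\omega\E$ is nonsingular for all real $\omega$.

The map $\Theta$ leaves $\ker\E=\ker E\times\ker E\times\CC^m$ invariant. If $V_\infty$ is a fixed basis of this kernel, then \eqref{theta} shows that $V_\infty^\h\B V_\infty$ is nonsingular. Its inertia is therefore constant on the convex set of matrices $\B$ under consideration. The Schur complement with respect to this block is an even pencil of order $2k$ with nonsingular leading coefficient. Its spectrum avoids the imaginary axis and is symmetric about it. This proves the eigenvalue count and the continuity of the two deflating subspaces. It also shows that $[\,V\ U\ V_\infty\,]$ is nonsingular for any bases $U,V$ of these subspaces.

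Put $G=U^\h\E U$. Since $G\Lambda_-=U^\h\B U$ is Hermitian, $G\Lambda_-+\Lambda_-^\h G=0$, and so $G=0$. By \eqref{theta}, the Hermitian matrix $H=U^\h\Theta^\h\E U$ satisfies $H\Lambda_-+\Lambda_-^\h H>0$, and so $H<0$ by Lyapunov's theorem. This means that
\[
\Re\,(\nu x-p)^\h E(\xi x+p)>0\qquad\text{for all nonzero }(p,x,u)\in\im U .
\]
Hence $\Omega x\ne0$ for these vectors, and $U$ can be normalized as in (i). Now $G=0$ says that $P=P^\h$, and the last inequality says that $(\nu I+P)(\xi I-P)>0$. Thus $-\nu I<P<\xi I$. If the first two diagonal blocks of $\B$ vanish, then $z_-^\h\B z_-\le-1.8\nu\mu\|w\|_2^2$ for every $\nu>0$. The argument then applies to every $\nu>0$ and gives $P\ge0$.

Exchanging the first two block rows and columns turns $\E$ into $-\E$, and $\A$ into the matrix of the dual system $\{E,A^\h,C^\h,B^\h,D^\h\}$. The dual system is pH with the same $\mu$, so the claims on $V$ and $Q$ follow from those on $U$ and $P$.

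Finally, $V^\h\E U=I-QP$ is nonsingular, and
\[
(I-QP)\Lambda_-=V^\h\B U=-\Lambda_+^\h(I-QP).
\]
Congruence with $[\,V(I-QP)^{-\h}\ \ U\ \ V_\infty\,]$ transforms the pencil to
\[
\begin{bmatrix}0&sI-\Lambda_-&0\\-sI-\Lambda_-^\h&0&0\\0&0&-V_\infty^\h\B V_\infty\end{bmatrix}.
\]
A further congruence with $\diag(S^{-\h},S,I)$ replaces $\Lambda_-$ by $S^{-1}\Lambda_-S$. As the inertia of the last block is fixed, (iii) follows.
\end{proof}

\subsection{Bounds for a linear matrix equation}\label{sec:linear}
Testing against the two subspaces leads to the real-linear operator $X\mapsto X+QX^\h P$. Equations of this Stein type are discussed in \cite{Chi13}. For $\|P\|_2,\|Q\|_2\le\xi$ we have
\begin{equation}\label{crude}
\|X+QX^\h P\|_F\ge\eta\|X\|_F ,
\end{equation}
but this estimate degenerates as $\mu\to0$. The central observation of the paper is that there is no such loss for the right hand sides that actually occur.

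\begin{lemma}\label{lem:stein}
Let $0\le P\le\xi I$ and $-\frac1{10}I\le Q\le\xi I$, and let $\Gamma_{11},\Gamma_{22}$ be Hermitian. Then the unique solution of
\begin{equation}\label{stein}
X+QX^\h P=\Gamma_{11}P+Q\Gamma_{22}
\end{equation}
satisfies $\|X\|_F\le3.76\,\|(\Gamma_{11},\Gamma_{22})\|_F$.
\end{lemma}

\begin{proof}
Uniqueness follows from \eqref{crude}. Multiplying $P^{1/2}$ on the right by a unitary matrix, we obtain a factorization $P=RR^\h$ with $R^\h QR=\Pi=\diag(\pi_i)$. Here $\|R\|_2\le1$ and $-\frac1{10}\le\pi_i<1$. Put $G:=\Gamma_{11}-Q\Gamma_{22}Q$ and define $H$ by
\[
H_{ij}:=\frac{1-\pi_i}{1-\pi_i\pi_j}\,(R^\h GR)_{ij}.
\]
The quotient is positive. It is at most $1$ if $\pi_i\ge0$, and at most $1.1/0.99=10/9$ if $\pi_i<0$. Therefore $\|H\|_F\le\frac{10}9\|G\|_F$.

Because $G$ is Hermitian and $(1-\pi_i)+\pi_i(1-\pi_j)=1-\pi_i\pi_j$, we have $H+\Pi H^\h=R^\h GR$. The matrix $X_0:=GP-QRH^\h R^\h$ thus satisfies $R^\h X_0=HR^\h$. Consequently $X_0^\h P=RH^\h R^\h$ and $X_0+QX_0^\h P=GP$. It follows that $X=Q\Gamma_{22}+X_0$ solves \eqref{stein}, and
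\[
\|X\|_F\le\|\Gamma_{22}\|_F+\tfrac{19}9\|G\|_F\le\tfrac{19}9\|\Gamma_{11}\|_F+\tfrac{28}9\|\Gamma_{22}\|_F .
\]
The claim follows from $\sqrt{19^2+28^2}/9<3.76$.
\end{proof}

Perturbations of $\E$ move the two subspaces slightly away from this form, and the next lemma allows for that. For $F\in\CC^{k\times k}$ we write
\[
[F]_\pm:=\begin{bmatrix}0&F\\ \pm F^\h&0\end{bmatrix}.
\]

\begin{lemma}\label{lem:linear}
Let $P,Q$ be as in Lemma~\ref{lem:stein}, and let $Y_1,Y_2\in\CC^{2k\times2k}$ satisfy
\[
(1+\|Y_1-I\|_2)(1+\|Y_2-I\|_2)\le1+\eta/20 .
\]
For every $\Gamma=\pm\Gamma^\h\in\CC^{2k\times2k}$ there is exactly one $F$ such that, with the same sign,
\begin{equation}\label{test}
[\,I\ \ {-Q}\,]\,Y_1^\h\big(\Gamma-[F]_\pm\big)Y_2\begin{bmatrix}-P\\I\end{bmatrix}=0 .
\end{equation}
It depends continuously on the data and satisfies $\|F\|_F\le4.6\,\|\Gamma\|_F$.
\end{lemma}

\begin{proof}
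Since $\imath[F]_-=[\imath F]_+$, it suffices to treat Hermitian $\Gamma$. Partition $\Gamma$ into $k\times k$ blocks, and put $X:=\Gamma_{12}-F$ and $g:=\|(\Gamma_{11},\Gamma_{22})\|_F$. For $Y_1=Y_2=I$, equation \eqref{test} is \eqref{stein}. In general it is \eqref{stein} with an additional term. The two outer factors in \eqref{test} have norm at most $\sqrt2$, so this term has Frobenius norm at most
\[
2\cdot\tfrac{\eta}{20}\,\|\Gamma-[F]_+\|_F\le\tfrac{\eta}{10}\big(g+\sqrt2\|X\|_F\big).
\]
By Lemma~\ref{lem:stein} and \eqref{crude}, every solution satisfies $\|X\|_F\le3.76g+0.1(g+\sqrt2\|X\|_F)$, and hence $\|X\|_F\le4.5g$. The case $\Gamma=0$ shows that the square real-linear system \eqref{test} is nonsingular, which gives existence, uniqueness and continuity. Finally,
\[
\|F\|_F\le\|\Gamma_{12}\|_F+4.5g\le\sqrt{\tfrac12+4.5^2}\;\|\Gamma\|_F\le4.6\,\|\Gamma\|_F .\qedhere
\]
\end{proof}

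\subsection{A fixed point procedure}\label{sec:fixed}
We use a standard property of the matrix square root. If $H=\pm H^\h$, $M^\h H=HM$ and $\|M\|_2<1$, then the binomial series $Z=(I+M)^{-1/2}$ satisfies $Z^\h H=HZ$, and therefore
\begin{equation}\label{sqrt}
Z^\h H(I+M)Z=H,\qquad 1+\|Z-I\|_2\le(1-\|M\|_2)^{-1/2}.
\end{equation}
Let $\K:=\ker E\times\ker E\times\{0\}$. The condition on $\K$ in our main result is void for $E>0$, and for singular $E$ it will be removed in Section~\ref{sec:singular}.

\begin{theorem}\label{thm:main}
Let $\M$ be a pH system with $\mu=\lambda_{\min}(\W)>0$. Consider an admissible perturbation for which $\Delta_\A$ vanishes on $\K$ and
\[
\kappa\epsilon\le\mu/100 .
\]
Then there are a nonsingular matrix $Z$ and a pH system $\{E,\hat A,\hat B,\hat C,\hat D\}$, with pencil $s\E-\hat\A$ and dissipation matrix $\hat\W$, such that
\[
Z^\h(s\tilde\E-\tilde\A)Z=s\E-\hat\A,\qquad
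\|\hat\A-\A\|_F\le10\,\kappa\epsilon,\qquad
\lambda_{\min}(\hat\W)\ge0.9\,\mu .
\]
\end{theorem}

\begin{proof}
Put $\gamma:=\kappa\epsilon$, so that $\epsilon\le\gamma\le1/200$ and $128\gamma\le\eta$. Define $\Gamma_\E:=(\N^+)^\h\Delta_\E\N^+$ and $\Gamma_\A:=(\N^+)^\h\Delta_\A\N^+$. The assumptions on the perturbation give
\begin{equation}\label{gamma}
\Delta_\E=\N^\h\Gamma_\E\N,\qquad \Delta_\A=\N^\h\Gamma_\A\N+\Delta',\qquad \|(\Gamma_\E,\Gamma_\A)\|_F\le\gamma,
\end{equation}
where $\Delta'$ consists of the last block row and block column of $\Delta_\A$.

\medskip\noindent\emph{Step 1: a subspace of the perturbed pencil.}
The matrix $M:=\E^+\Delta_\E$ satisfies $\|M\|_2\le\gamma$, $M^\h\E=\E M=\Delta_\E$ and $\N M=\J^{-1}\Gamma_\E\N$. Set
\[
Z_0:=(I+M)^{-1/2},\qquad Y_1:=(I+\J^{-1}\Gamma_\E)^{-1/2},\qquad \B_0:=Z_0^\h\tilde\A Z_0 .
\]
Then $\N Z_0=Y_1\N$. By \eqref{sqrt} we have $Z_0^\h\tilde\E Z_0=\E$, $1+\|Y_1-I\|_2\le(1-\gamma)^{-1/2}$, and $\|\B_0-\A\|_2\le2\gamma/(1-\gamma)\le\mu/10$. Let $V,Q,\Lambda_+$ be given by Lemma~\ref{lem:subspaces} for $\B_0$. With $\tilde V:=Z_0V$ we obtain
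\begin{equation}\label{left}
\tilde V^\h\tilde\A=-\Lambda_+^\h\tilde V^\h\tilde\E,\qquad \N\tilde V=Y_1\begin{bmatrix}I\\-Q\end{bmatrix}.
\end{equation}
These matrices remain fixed for the rest of the proof.

\medskip\noindent\emph{Step 2: a family of structured pencils.}
Let $K,L\in\CC^{k\times k}$ range over the ball $\|(K,L)\|_F\le4.7\gamma$. Define
\[
X_{ij}:=\frac{\sigma_i\sigma_j}{\sigma_i^2+\sigma_j^2}K_{ij},\qquad K_1:=\Sigma^{-1}X\Sigma,\qquad K_2:=\Sigma X\Sigma^{-1}.
\]
Inspection of the entries shows that $K_1+K_2=K$, $\|(K_1,K_2)\|_F\le\|K\|_F$ and $\|X\|_F\le\frac12\|K\|_F$. The last estimate is what prevents a second factor $\kappa$ from appearing. Set
\[
T:=\diag(I+X^\h,I_{n-k},I+X,I_{n-k},I_m),\qquad Y_0:=\diag(I+K_1^\h,I+K_2),
\]
so that $\N T=Y_0\N$, and define
\begin{equation}\label{family}
\begin{aligned}
\check\E&:=T^\h\E T=\E+\N^\h[K+K_1K_2]_-\N,\\
\check\A&:=\A+\Delta'+\N^\h[L]_+\N,\qquad\qquad \hat\A:=T^{-\h}\check\A T^{-1}.
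\end{aligned}
\end{equation}
The matrix $\hat\A$ is Hermitian, and its first two diagonal blocks vanish. We have $\|T-I\|_2\le2.35\gamma$, $\|T-I\|_F\le\|K\|_F/\sqrt2$, and
\[
\hat\A-\A=T^{-\h}(\check\A-\A)T^{-1}+(T^{-1}-I)^\h\A T^{-1}+\A(T^{-1}-I).
\]
Consequently
\begin{equation}\label{bound}
\|\hat\A-\A\|_F\le\frac{\sqrt{\gamma^2+2\|L\|_F^2}+\sqrt2\,\|K\|_F}{(1-2.35\gamma)^2}
\le\frac{\sqrt{2+4\cdot4.7^2}}{(1-2.35\gamma)^2}\,\gamma\le10\gamma\le\frac{\mu}{10}.
\end{equation}
Let $U,P,\Lambda_-$ be given by Lemma~\ref{lem:subspaces} for $\hat\A$. Then $P\ge0$, and $P$ depends continuously on $(K,L)$. With $\check U:=T^{-1}U$ we have
\begin{equation}\label{right}
\check\A\check U=\check\E\check U\Lambda_-,\qquad \N\check U=Y_0^{-1}\begin{bmatrix}-P\\I\end{bmatrix}.
\end{equation}

\medskip\noindent\emph{Step 3: the fixed point.}
Since $\|Y_0-I\|_2\le4.7\gamma$,
\begin{equation}\label{near}
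(1+\|Y_1-I\|_2)(1+\|Y_0^{\pm1}-I\|_2)\le\frac1{1-5.7\gamma}\le1+6\gamma\le1+\frac{\eta}{20}.
\end{equation}
Thus Lemma~\ref{lem:linear} applies with $Y_2=Y_0^{-1}$. Let $F_\E$ and $F_\A$ be the solutions of \eqref{test} for $\Gamma_\E$ and $\Gamma_\A$. The map
\[
(K,L)\longmapsto(F_\E-K_1K_2,\;F_\A)
\]
is continuous, and its values have norm at most $4.6\gamma+\frac12(4.7\gamma)^2\le4.7\gamma$. By Brouwer's theorem it has a fixed point in the ball. At this point \eqref{gamma} and \eqref{family} give
\[
\tilde\E-\check\E=\N^\h(\Gamma_\E-[F_\E]_-)\N,\qquad
\tilde\A-\check\A=\N^\h(\Gamma_\A-[F_\A]_+)\N .
\]
In view of \eqref{left} and \eqref{right}, the two equations \eqref{test} now state that
\begin{equation}\label{match}
\tilde V^\h\tilde\E\check U=\tilde V^\h\check\E\check U=:S,\qquad
\tilde V^\h\tilde\A\check U=\tilde V^\h\check\A\check U .
\end{equation}

\medskip\noindent\emph{Step 4: congruence and pH form.}
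By \eqref{near}, the matrix
\[
S=[\,I\ \ {-Q}\,]\,Y_1^\h Y_0^\h\J\begin{bmatrix}-P\\I\end{bmatrix}
\]
satisfies $\|S-(I-QP)\|_2\le12\gamma<\eta\le\sigma_{\min}(I-QP)$, so it is nonsingular. From \eqref{left}, \eqref{right} and \eqref{match} we get $S\Lambda_-=-\Lambda_+^\h S$. Here $\Lambda_-$ belongs to $\hat\A$ and $\Lambda_+$ belongs to $\B_0$. By Lemma~\ref{lem:subspaces}(iii), $s\E-\hat\A$ is congruent to $s\E-\B_0$, and hence to $s\tilde\E-\tilde\A$.

Read off $\hat A,\hat B,\hat C$ from the blocks of $\hat\A$, and put $\hat D:=D+\frac12(\Delta_\A)_{33}$. Applying \eqref{energy} with $p=-x$ to both systems shows that $\|\hat\W-\W\|_2\le\|\hat\A-\A\|_2$. The remaining claims therefore follow from \eqref{bound}.
\end{proof}

\begin{remark}
The congruence preserves all finite and infinite eigenvalues with their Jordan structure, and it maps eigenvectors by $Z$. We do not claim that $Z$ is close to the identity.
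\end{remark}

\subsection{Systems with algebraic constraints}\label{sec:singular}
If $E$ is singular, then so are the Lyapunov operators of \cite{MehV21}, and the theorem proved there does not apply. We cover this case by one preliminary congruence. Let $A_0$ be the compression of $A$ to $\ker E$. It is nonsingular because $A+A^\h<0$, and we put $\beta:=\alpha\|A_0^{-1}\|_2\ge1$.

\begin{theorem}\label{thm:singular}
Let $\M$ be a pH system with singular $E\neq0$ and $\mu>0$. For every admissible perturbation with $\kappa\beta^2\epsilon\le\mu/500$, the conclusions of Theorem~\ref{thm:main} hold with the bound $\|\hat\A-\A\|_F\le50\,\kappa\beta^2\epsilon$.
\end{theorem}

\begin{proof}
With respect to $\K^\perp\oplus\K$, write
\[
\A=\begin{bmatrix}F&G^\h\\G&H\end{bmatrix},\qquad
\tilde\A=\begin{bmatrix}\tilde F&\tilde G^\h\\\tilde G&\tilde H\end{bmatrix},\qquad
Z=\begin{bmatrix}I&0\\Z_1&Z_2\end{bmatrix}.
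\]
Here $\|H^{-1}\|_2=\beta$ and $\beta^2\epsilon\le10^{-3}$. We choose
\[
Z_2:=\big(I+H^{-1}(\tilde H-H)\big)^{-1/2},\qquad Z_1:=\tilde H^{-1}(Z_2^{-\h}G-\tilde G).
\]
The binomial series gives $\|Z_2^{-1}-I\|_F\le1-\sqrt{1-\beta\epsilon}\le0.51\beta\epsilon$. Since $\|\tilde H^{-1}\|_2\le1.002\beta$, it follows that $\|Z_1\|_F\le1.52\beta^2\epsilon$.

We have $Z^\h\tilde\E Z=\tilde\E$, because $\im(Z-I)\subseteq\K\subseteq\ker\tilde\E$. By \eqref{sqrt},
\[
Z^\h\tilde\A Z=\begin{bmatrix}\tilde F+\tilde G^\h Z_1+Z_1^\h Z_2^{-\h}G&G^\h\\G&H\end{bmatrix}.
\]
The transformed pencil thus differs from $s\E-\A$ by an admissible perturbation that vanishes on $\K$ and has norm at most $\epsilon+3.1\beta^2\epsilon\le5\beta^2\epsilon$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Preserving passivity with semidefinite dissipation}\label{sec:passive}
In many models the damping acts on only some of the variables, so that $\mu=0$. We now allow this and use the margin $r$ from \eqref{r}. The next lemma reduces the problem to the case $\mu>0$ by a well conditioned transformation. Its proof uses Willems' construction of storage functions as optimal costs \cite{Wil71}. The passage from a frequency domain bound to a time domain bound by means of dissipativity is in the spirit of \cite{Wei21}.

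\begin{lemma}\label{lem:certificate}
Let $\M$ be a pH system with $E>0$ and $r>0$. Then there is a matrix $X$ with $\|X-I\|_2\le1/8$ such that $\{XE,XA,XB,C,D\}$ is pH, with $XE\ge\frac78E$ and with dissipation matrix $\W_X\ge\frac{r}{144\kappa}I$.
\end{lemma}

\begin{proof}
Let $\omega\in\mathbb R$, $w=(x,u)\ne0$ and $f:=(A-\imath\omega E)x+Bu$. For $z=(p,x,u)$, identity \eqref{energy} gives
\[
z^\h(\A-\imath\omega\E)z=2w^\h\W w+2\Re\,(p+x)^\h f .
\]
This form is nonnegative on the $(n+m)$-dimensional subspace $p=-x$. Hence $\A-\imath\omega\E$ has at least $n+m$ nonnegative eigenvalues, and each of them is at least $r$. The span of their eigenvectors meets the $(n+1)$-dimensional space $\{(p,cw):p\in\CC^n,\ c\in\CC\}$ in a nonzero vector. The form vanishes for $c=0$, so we may take $c=1$. Then
\[
r\|p\|_2^2+r\|w\|_2^2\le2w^\h\W w+2(\|p\|_2+\|w\|_2)\|f\|_2 ,
\]
and Young's inequality yields
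\begin{equation}\label{hautus}
r\|w\|_2^2\le4w^\h\W w+\tfrac6r\|f\|_2^2 .
\end{equation}
An eigenvector $x$ of $sE-A$ with eigenvalue $\imath\omega$ would make the right hand side vanish for $w=(x,0)$. As $E>0$ and $A+A^\h\le0$, the system is therefore asymptotically stable.

Now let $w=(x,u)\in L^2(0,\infty)$ be a trajectory of \eqref{sys} with $x(0)=x_0$. Put $e:=x_0^\h Ex_0$ and $q(w):=\int_0^\infty w^\h\W w\,dt$. With $\tau:=r\sqrt\kappa$, let $w_\tau=(x_\tau,0)$, where $E\dot x_\tau=(A-\tau E)x_\tau$ and $x_\tau(0)=x_0$. Its power balance is
\[
q(w_\tau)+\tau\int_0^\infty x_\tau^\h Ex_\tau\,dt=e/2 .
\]
In particular $r\|w_\tau\|_{L^2}^2\le\sqrt\kappa\,e/2$. The state component of $w-w_\tau$ vanishes at $t=0$, and the residual of $w-w_\tau$ in the state equation is $-\tau Ex_\tau$. We extend $w-w_\tau$ by zero and apply \eqref{hautus} to its Fourier transform. Plancherel's theorem and $E^2\le E$ give
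\[
r\|w-w_\tau\|_{L^2}^2\le8q(w)+8q(w_\tau)+6\sqrt\kappa\,\tau\int_0^\infty x_\tau^\h Ex_\tau\,dt\le8q(w)+4\sqrt\kappa\,e .
\]
Hence $r\|w\|_{L^2}^2\le16q(w)+9\sqrt\kappa\,e$.

Let $\phi(x_0)$ be the infimum of $q(w)-\frac r{16}\|w\|_{L^2}^2$ over all these trajectories. The last estimate and the choice $u=0$ show that
\[
-\tfrac9{16}\sqrt\kappa\,e\le\phi(x_0)\le\tfrac12e .
\]
The function $\phi$ inherits the parallelogram law and the identity $\phi(cx_0)=|c|^2\phi(x_0)$ from the cost. Being locally bounded, it has the form $\phi(x_0)=x_0^\h Yx_0$ with $Y=Y^\h$, and $\|E^{-1/2}YE^{-1/2}\|_2\le\frac9{16}\sqrt\kappa$. Concatenating trajectories gives $\phi(x(0))\le\int_0^{t_1}w^\h(\W-\frac r{16}I)w\,dt+\phi(x(t_1))$. For a constant input on $[0,t_1]$, dividing by $t_1$ and letting $t_1\to0$ yields
\[
w^\h\W w+2\Re\,x^\h YE^{-1}(Ax+Bu)\ge\tfrac r{16}\|w\|_2^2\qquad\text{for all }w=(x,u)\in\CC^{n+m}.
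\]

Set $\lambda:=1/(9\kappa)$ and $X:=I-2\lambda YE^{-1}$. Since $\|YE^{-1}\|_2\le\frac9{16}\kappa$, we have $\|X-I\|_2\le1/8$. Moreover $XE=E-2\lambda Y\ge\frac78E$, and
\[
w^\h\W_Xw=w^\h\W w+2\lambda\Re\,x^\h YE^{-1}(Ax+Bu)\ge(1-\lambda)w^\h\W w+\tfrac{\lambda r}{16}\|w\|_2^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:passive}
Let $\M$ be a pH system with $E>0$ and $r>0$, where $\W$ may be singular. For every admissible perturbation with $\kappa^2\epsilon\le r/30000$, the pencil $s\tilde\E-\tilde\A$ is congruent to the pencil $s\E-\hat\A$ of a strictly passive system $\{E,\hat A,\hat B,\hat C,\hat D\}$ with $\|\hat\A-\A\|_F\le25\,\kappa\epsilon$.
\end{theorem}

\begin{proof}
Take $X$ from Lemma~\ref{lem:certificate}, and transform the pencil and the perturbation by the congruence $\diag(X^\h,I_n,I_m)$. The perturbation remains admissible, and the transformed quantities satisfy
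\[
\kappa'\epsilon'\le\tfrac87\big(\tfrac98\big)^4\kappa\epsilon\le1.84\,\kappa\epsilon\le\frac{r}{14400\,\kappa}\le\frac{\mu'}{100}.
\]
Theorem~\ref{thm:main} gives a pH system with descriptor matrix $XE>0$ and positive definite dissipation matrix, at distance at most $18.4\kappa\epsilon$. Multiplying its state equation by $X^{-1}$ undoes the congruence and keeps strict passivity. The distance grows by a factor of at most $(8/7)^2$, so it is at most $25\kappa\epsilon$.
\end{proof}

\begin{remark}
Hermitian rank one perturbations of $\A$ with norm arbitrarily close to $r$ make the pencil singular at a point of the imaginary axis, and then no strictly passive system has its eigenstructure. The range of $\epsilon$ in Theorem~\ref{thm:passive} is therefore optimal, for every system, up to the factor $30000\kappa^2$.
\end{remark}

\section{Examples}\label{sec:examples}
All examples are worked out analytically. In the first three, $n=m=1$. For such a system with $E>0$ and $\Re D>0$, the finite eigenvalues $s$ of \eqref{pencil} are given by
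\begin{equation}\label{scalar}
Es=\imath\,\Im a\pm\sqrt{(\Re a)^2-|b|^2},\qquad b:=\frac{BC}{2\Re D},\quad a:=A-b .
\end{equation}

\begin{example}[Comparison with the earlier procedure]
Let $\M=\{1,-\rho,1,1,\frac12\}$ with $0<\rho\le\frac12$. Then $\rho(E,A)=\mu=\rho$ and $\kappa\le2$. Take $\Delta_\E=0$ and $\Delta_\A=\diag(\epsilon,0,0)$ with $0<\epsilon\le\rho/200$. The procedure of \cite{MehV21} adds $\epsilon/(2\rho)$ times the second row and column to the first. It returns $\hat B=1+\epsilon/(2\rho)$, so its actual growth factor is $1/(\sqrt2\rho)$.

Theorem~\ref{thm:main} guarantees a growth factor of at most $20$ for all $\rho$. Indeed, the perturbed eigenvalues satisfy $s^2=(1+\rho)^2-1+\epsilon$. They are reproduced by changing only $A$, to $\hat A=1-\sqrt{(1+\rho)^2+\epsilon}$, and $|\hat A-A|\le\epsilon/2$.
\end{example}

\begin{example}[The factor $\kappa$ is optimal]
For $\kappa\ge1$ let $\M=\{1/\kappa,-1,0,0,\frac12\}$, so that $\alpha=1$ and $\mu=\frac12$. Replace $E$ in \eqref{pencil} by $1/\kappa+\imath\epsilon/\sqrt2$, where $\kappa\epsilon\le1/200$. This perturbation is admissible, and the perturbed eigenvalues satisfy $|\Im s/\Re s|=\kappa\epsilon/\sqrt2$.

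Consider a pH system with these eigenvalues whose pencil is at distance $d\le1/4$ from that of $\M$. In \eqref{scalar} it has $|b|\le d^2/3$ and $|a+1|\le d/\sqrt2+d^2/3\le0.8d$. Therefore $|\Im s/\Re s|\le1.1d$. The structured backward error is thus at least $\kappa\epsilon/2$, and the bound in Theorem~\ref{thm:main} is optimal up to a factor $20$ for every $\kappa$.
\end{example}

\begin{example}[The congruence and the smallness condition]\label{ex:limits}
Let $\M=\{1,-\rho,0,0,\frac12\}$ with $0<\rho\le\frac12$, so that $\kappa=1$ and $\rho(E,A)=\mu=\rho$. Let $\Delta_\E=0$.

For $\Delta_\A=\diag(\epsilon,0,0)$, the first column $z$ of any congruence $Z$ that restores the zero blocks satisfies $\epsilon|z_1|^2-2\rho\,\Re(\bar z_1z_2)+|z_3|^2=0$. Hence $|z_2|\ge\epsilon|z_1|/(2\rho)$ and $\|Z-I\|_2\ge\min\{\frac12,\frac{\epsilon}{4\rho}\}$. So the stability radius cannot be removed from bounds on $Z-I$.

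For $\Delta_\A=\diag(2\rho,2\rho,0)$, the perturbed eigenvalues are $\pm\imath\sqrt3\rho$. A pH system with this eigenstructure would have $E>0$ and $\Re D>0$. But $\W\ge0$ implies $-\Re a\ge|b|$, so the two eigenvalues in \eqref{scalar} have the same imaginary part. Thus no such system exists, and the condition $\kappa\epsilon\le\mu/100$ cannot be relaxed to $\kappa\epsilon\le\sqrt8\,\mu$.
\end{example}

\begin{example}[The pH form for singular $\W$]
We show that ``strictly passive'' cannot be replaced by ``pH'' in Theorem~\ref{thm:passive}. Let
\[
E=I_2,\qquad A=\begin{bmatrix}0&g\\-g&-1\end{bmatrix},\qquad B=C^\h=0,\qquad D=\tfrac12,\qquad 0<g\le\tfrac14 .
\]
This system is pH with $\kappa\le2$, $\mu=0$ and $r>0$. The matrix $A$ has a simple eigenvalue $\lambda\in[-2g^2,0)$ with right and left eigenvectors $v=(1,c)$ and $w=(1,-c)$, where $c=\lambda/g$. Add $\epsilon/\sqrt2$ to the $(1,1)$ entry of $A$ in \eqref{pencil}, and let $\epsilon\to0$.

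Suppose that pH systems at distance $d=O(\epsilon)$ have the perturbed eigenvalues. Their matrices $\hat B,\hat C$ enter the Schur complement of the pencil only to second order. First order perturbation theory therefore gives
\[
w^\h\big((\hat A-A)-\lambda(\hat E-I)\big)v=\epsilon/\sqrt2+O(\epsilon^2).
\]
The pH form requires $\Re\hat A_{11}\le0$. Since $|c|\le2g$, the other terms on the left have total modulus at most $4gd/\sqrt2$. The lower limit of the growth factor is thus at least $1/(4g)$, which is unbounded although $\kappa\le2$.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}
For pH systems with $E>0$ and $\W>0$, and admissible perturbations with $\kappa\epsilon\le\mu/100$, the worst growth factor of the structured backward error lies between $\kappa/2$ and $10\kappa$. Light damping restricts the size of the perturbations that can be allowed, and it can force the restoring congruence away from the identity. Within the allowed range it does not amplify the error in the system matrices.

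Our proof establishes existence, and we have not analyzed the fixed point map as an algorithm. We also do not know whether the factor $\beta^2$ in Theorem~\ref{thm:singular}, or the factor $\kappa^2$ in the hypothesis of Theorem~\ref{thm:passive}, can be reduced.

\end{document}
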